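\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\obj}{\mathcal L}
\newcommand{\W}{\mathcal W^*}
\newcommand{\gen}{\mathfrak L}
\newcommand{\cyl}{\mathcal C}
\newcommand{\pol}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\title{Time Discretization Can Stop the Exploration Phase of\\
Langevin Dynamics for Polyak--{\L}ojasiewicz Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

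\begin{abstract}
Fornasier, Sun and Ward showed that Langevin dynamics for a
Polyak--{\L}ojasiewicz (PL) objective with non-integrable Gibbs density first
approaches the minimizers and then spreads along them without end. We prove
that the second phase does not extend to the Langevin algorithm with a constant
step size $\eta$, however small. For each noise level we construct a smooth PL
objective, arbitrarily close to an overparameterized linear least-squares loss,
whose Gibbs density is not integrable and for which the algorithm is
\emph{geometrically ergodic} for all small $\eta$. Rescaled by $\eta^2$, the
invariant law along the minimizers converges to a density proportional to
$e^{-\kappa|x|}$. For a second objective the iterates escape at a speed of
order $\eta^2$. We also prove matching bounds for all smooth PL objectives with
bounded derivatives of order two and higher. Over long horizons, the
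time-averaged law has a discrete relative Dirichlet energy
$\mathcal O(\eta^4)$ and moves at speed $\mathcal O(\eta^2)$. If the minimizers
form an affine space of positive dimension, no invariant law can concentrate in
a ball of radius $o(\eta^{-2})$.
\end{abstract}

\section{Introduction}

Gradient descent with injected Gaussian noise is a basic tool in optimization,
sampling and private learning. For an objective $\obj:\R^d\to\R$, a noise level
$\sigma>0$ and a step size $\eta>0$, it reads
\begin{equation}\label{eq:ula}
 w^{(j+1)}=w^{(j)}-\eta\nabla\obj(w^{(j)})+\sqrt{2\sigma\eta}\,\xi^{(j)},
\end{equation}
with independent $\xi^{(j)}\sim\mathcal N(0,I_d)$. We call \eqref{eq:ula} the
\emph{Langevin algorithm} and write $P$ for its transition kernel. It is
commonly studied through the diffusion
\begin{equation}\label{eq:sde}
 dw_t=-\nabla\obj(w_t)\,dt+\sqrt{2\sigma}\,dB_t,
\end{equation}
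which is reversible for the Gibbs density $\pi=e^{-\obj/\sigma}$. Here iteration
$j$ corresponds to time $t=j\eta$. This paper asks which large-time conclusions
about \eqref{eq:sde} remain true for \eqref{eq:ula}.

\subsection{The confining regime}

If $\obj$ is smooth and dissipative with Lipschitz gradient, the two processes
behave alike. For small $\eta$ both are geometrically ergodic \cite{RT,MSH}, and
the error in the invariant measure can be expanded in powers of $\eta$
\cite{TT}. The classical discrepancy is an instability: for superlinear
gradients the algorithm can be transient while the diffusion is ergodic
\cite{RT}. For integrable $\pi$ and Lipschitz $\nabla\obj$, with no functional
inequality, Balasubramanian et al.\ \cite{BCESZ} bound the Fisher information of
the law averaged up to time $T$ by $\mathcal O(1/T+\eta)$.

\subsection{The PL regime}

Overparameterized losses are not confining. The model case is
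\begin{equation}\label{eq:model}
 \obj_0(x,y)=\tfrac12|y|^2,\qquad w=(x,y)\in\R^k\times\R^{d-k},
\end{equation}
whose set of minimizers $\W$ is a $k$-plane and whose Gibbs density has infinite
mass. Fornasier, Sun and Ward \cite{FSW} developed a theory of \eqref{eq:sde}
that covers such objectives. For initial densities with
$\rho_0/\pi\in L^2(\pi)$, the law $\rho_t$ of $w_t$ satisfies
\begin{equation}\label{eq:fsw}
 \int|\nabla(\rho_t/\pi)|^2\,d\pi\le \frac{C}{\sigma t},
 \qquad\text{and}\qquad
 \rho_t(Z)\to0\ \text{ for compact $Z$ if }\int\pi=\infty .
\end{equation}
Under a PL inequality and a bound on $\Delta\obj$, the process also reaches a
neighborhood of $\W$ exponentially fast. This gives two phases: contraction
toward $\W$, then unlimited exploration along it.

The first phase has a well-known discrete counterpart \cite{KNS}. The second is
more delicate. Nothing pulls the process back along $\W$, so a systematic
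discretization error of any size can accumulate. Motion along manifolds of
minimizers has been analyzed in small-step limits \cite{LWA,SSP}, where it is
governed by the noise and by derivatives of the loss on $\W$. Non-isotropic
noise is also known to create probability currents \cite{CS}. In our examples
the noise is isotropic and the loss equals \eqref{eq:model} near $\W$, so these
mechanisms are absent.

The work closest to our mechanism is that of Katsoulakis, Pantazis and
Rey-Bellet \cite{KPR}. They measured the failure of detailed balance for
\eqref{eq:ula} in an ergodic setting, and bounded the entropy production rate by
$\mathcal O(\eta^2)$. That broken detailed balance in an asymmetric periodic
landscape can produce transport is the principle of Brownian ratchets
\cite{Reimann}. We compute the transport caused by the time step and determine
its effect on the exploration phase.

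\subsection{Our contribution}

We work in the following class, on which the hypotheses made on $\obj$ in
\cite[Theorem 1]{FSW} all hold.

\begin{assumption}\label{ass}
The objective $\obj$ is smooth, each of its partial derivatives of order at
least two is bounded, $\min\obj=0$, and $|\nabla\obj|^2\ge\ell_1\obj$ on $\R^d$
for some $\ell_1>0$.
\end{assumption}

\begin{enumerate}
\item \textbf{Exploration can stop.} The algorithm can be geometrically ergodic
for every small $\eta$ although $\int\pi=\infty$. In our example it is confined
at distance $\eta^{-2}$, with an explicit limiting profile.
\item \textbf{Exploration can become transport.} For a mirrored example the
iterates move along $\W$ at a speed of order $\eta^2$.
\item \textbf{These orders are sharp.} Under Assumption~\ref{ass}, a
time-averaged version of the energy estimate in \eqref{eq:fsw} survives down to
a floor of order $\eta^4$. It limits both confinement and speed.
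\end{enumerate}

\begin{theorem}[Examples]\label{thm:ex}
Fix $\sigma,\tau>0$ and integers $1\le k<d$ and $N\ge2$. There are objectives
$\obj_-$ and $\obj_+$ that satisfy Assumption~\ref{ass} with $\ell_1=1$ and
\[
 \|\obj_\pm-\obj_0\|_{C^N(\R^d)}\le\tau,\qquad
 \obj_\pm=\obj_0\ \text{ on }\{|y|\le2\sqrt\sigma\},\qquad \W=\R^k\times\{0\}.
\]
In particular, their Gibbs densities are not integrable. There are also
constants $\kappa,\gamma,C,\eta_0>0$ such that the following holds for
$0<\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] For $\obj_-$, the chain \eqref{eq:ula} has an invariant probability
measure $\mu_\eta$, to which it converges in total variation at a geometric rate
from every starting point. As $\eta\to0$, the law of $\eta^2x$ under $\mu_\eta$
converges weakly to the probability density on $\R^k$ proportional to
$e^{-\kappa|x|}$.
\item[(b)] For $\obj_+$ and every starting point, almost surely
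\[
 \limsup_{j\to\infty}\Big|\frac{|x^{(j)}|}{j\eta}-\gamma\eta^2\Big|\le C\eta^3 .
\]
\end{enumerate}
\end{theorem}

For the matching bounds we use a corrected Gibbs density and a discrete version
of the Dirichlet energy $\int|\nabla h|^2d\pi$:
\begin{gather*}
 \pi_\eta=\exp\Big(-\frac{\obj}{\sigma}+\frac{\eta|\nabla\obj|^2}{4\sigma}
 -\frac{\eta\Delta\obj}{2}\Big),\\
 \mathcal E_\eta(h)=\frac1{2\sigma\eta}\iint(h(w')-h(w))^2P(w,dw')\,\pi_\eta(w)\,dw .
\end{gather*}
We identify measures with their densities. From now on $\rho_j$ denotes the law
of $w^{(j)}$. Its average over a time horizon $T$ is
\[
 \mu_{\eta,T}=\frac{\eta}{T+\eta}\sum_{j\ge0}\Big(\frac T{T+\eta}\Big)^j\rho_j .
\]

\begin{theorem}[Universal bounds]\label{thm:univ}
Let $\obj$ satisfy Assumption~\ref{ass}, let $\sigma>0$, and let $\rho_0$ be a
bounded probability density with compact support. There are positive constants
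$\eta_0,c,C$, and $C_r$ for $r\ge1$, such that the following holds for
$0<\eta\le\eta_0$, $T\ge1$ and
\[
 \delta=\eta^2+\sqrt{\log(2+T)/T}.
\]
\begin{enumerate}
\item[(a)] $\mathcal E_\eta\big(\sqrt{\mu_{\eta,T}/\pi_\eta}\big)\le C\delta^2$.
\item[(b)] $\int|w|\,d\mu_{\eta,T}\le C\delta T$.
\item[(c)] If $\W$ is unbounded, then $\mu_{\eta,T}(B_r(w))\le C_r\delta$ for
all $w\in\W$ and $r\ge1$.
\item[(d)] If $\W$ is an affine space of positive dimension, then
$\mu_{\eta,T}(B_R(w))\le Ce^{-cr^2}+C_r\delta R$ for all $w\in\R^d$ and
$r,R\ge1$.
\end{enumerate}
If the chain has an invariant probability measure, then (c) and (d) hold for it
with $\delta=\eta^2$.
\end{theorem}

By (d), when $\W$ is affine and unbounded, balls of radius $o(\eta^{-2})$ carry
vanishing invariant mass. The radius in Theorem~\ref{thm:ex}(a) therefore has
the smallest possible order. Conversely, the examples show that the term
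$\eta^2$ in $\delta$ cannot be improved in any of (a)--(d); see
Corollary~\ref{cor:sharp}.

\begin{remark}
The objectives $\obj_\pm$ do not depend on $\eta$. They do depend on $\sigma$.
Our constants depend on the objective, on $\sigma$ and on the dimension, and in
Theorem~\ref{thm:univ} also on $\rho_0$. The floor $\eta^4$ uses higher
derivatives of $\obj$ and is measured against $\pi_\eta$, so it is not an
improvement of \cite{BCESZ} under the hypotheses made there. We do not claim
that the logarithm in $\delta$ is needed.
\end{remark}

Section~\ref{sec:rev} derives a formula for the failure of detailed balance, on
which both theorems rest. Section~\ref{sec:univ} proves Theorem~\ref{thm:univ}.
Section~\ref{sec:cell} computes the drift in a periodic landscape and shows that
it can be non-zero. Section~\ref{sec:large} proves Theorem~\ref{thm:ex}.

\section{Approximate reversibility of the algorithm}\label{sec:rev}

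\subsection{Normalization and mass concentration}

If $w^{(j)}$ solves \eqref{eq:ula}, then $w^{(j)}/\sqrt\sigma$ solves it with
noise level $1$, the same $\eta$, and objective $\obj(\sqrt\sigma\,\cdot)/\sigma$.
This change preserves $\obj_0$ and $\ell_1$. \emph{We take $\sigma=1$ from now
on.} The step size is always assumed small enough. The positive constants $c,C$
may change from line to line and do not depend on $\eta$ or $T$. The vector
$\xi$ is standard Gaussian.

Let $\Lambda=\sup\|\nabla^2\obj\|_{\rm op}$. Under Assumption~\ref{ass},
\begin{equation}\label{eq:growth}
 |\nabla\obj|^2\le2\Lambda\obj,\qquad
 \tfrac{\ell_1}4\dist(\cdot,\W)^2\le\obj\le\tfrac\Lambda2\dist(\cdot,\W)^2 ;
\end{equation}
see \cite[Theorem 2 and Appendix A]{KNS} for the lower bound. Also, $\W$ is
connected, as it is for every smooth globally PL function on $\R^d$
\cite[Theorem 1.2]{BCR}.

\begin{lemma}\label{lem:moment}
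Under Assumption~\ref{ass}, $Pe^{\obj/4}\le e^{-\eta}e^{\obj/4}+C\eta$. Hence
$\int e^{\obj/4}d\rho_j\le\int e^{\obj/4}d\rho_0+C$ for all $j$.
\end{lemma}

\begin{proof}
By Taylor's formula, with $\obj$ and $\nabla\obj$ evaluated at $w$ on the right,
\[
 \obj(w-\eta\nabla\obj+\sqrt{2\eta}\xi)\le
 \obj-\eta(1-\Lambda\eta)|\nabla\obj|^2+\sqrt{2\eta}\,\nabla\obj\cdot\xi
 +2\Lambda\eta|\xi|^2 .
\]
For $\Lambda\eta\le1/4$, a Gaussian integration and the PL inequality give
\[
 \frac{Pe^{\obj/4}}{e^{\obj/4}}\le(1-\Lambda\eta)^{-d/2}
 \exp\Big(\big(\tfrac1{12}-\tfrac3{16}\big)\eta|\nabla\obj|^2\Big)
 \le\exp\big(C\eta-\eta\ell_1\obj/10\big).
\]
This is at most $e^{-\eta}$ where $\obj$ exceeds a suitable constant. Elsewhere
$e^{\obj/4}$ is bounded, so the excess over $e^{-\eta}e^{\obj/4}$ is at most
$C\eta$. The second claim follows by iteration.
\end{proof}

\subsection{A midpoint representation}

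Put $\eps=\sqrt{\eta/2}$. We write a transition as $w=m-\eps\xi$,
$w'=m+\eps\xi$, so that time reversal becomes $\xi\mapsto-\xi$. For a function
$h$ set
\[
 h_\pm=h(m\pm\eps\xi),\qquad Dh=h_+-h_- .
\]
In expressions $\int\E[\,\cdot\,]\,d\pi$, the expectation is over $\xi$ and the
integral is over $m$. A colon denotes full contraction of tensors. Let
$H_{iln}(\xi)=\xi_i\xi_l\xi_n-\delta_{il}\xi_n-\delta_{in}\xi_l-\delta_{ln}\xi_i$
be the third Hermite tensor. For a smooth symmetric $3$-tensor field $K$ with
polynomially bounded derivatives, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 \E[K(\eps\xi):H(\xi)]=\eps^2\,\E[\xi\cdot(\dv^2K)(\eps\xi)]
 =\eps^3\,\E[(\dv^3K)(\eps\xi)] .
\end{equation}

\begin{lemma}\label{lem:mid}
Let $\obj$ be smooth with bounded derivatives of order at least two, and put
\[
 Q(m,\xi)=\obj(m-\eps\xi)-\obj(m)+\eps\xi\cdot\nabla\obj(m-\eps\xi)
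 +\eps^2\Delta\obj(m-\eps\xi).
\]
For every non-negative or integrable $\Theta$,
\begin{equation}\label{eq:mid}
 \iint\Theta(w,w')P(w,dw')\,\pi_\eta(w)\,dw
 =\int\E\big[\Theta(m-\eps\xi,m+\eps\xi)\,e^{-Q}\big]\,d\pi .
\end{equation}
Moreover $|Q|\le C\eps^2(1+|\xi|^2)$. The odd part
$\Omega=\frac12(e^{-Q(m,\xi)}-e^{-Q(m,-\xi)})$ satisfies, uniformly in $m$,
\begin{equation}\label{eq:odd}
 \Omega=-\eps^3Q_3+\eps^5(Q_2Q_3-Q_5)+\mathcal O\big(\eps^7e^{|\xi|^2/100}\big),
\end{equation}
where, with all derivatives taken at $m$,
\[
 Q_2=\Delta\obj-\tfrac12\nabla^2\obj:\xi^{\otimes2},\quad
 Q_3=\tfrac13\nabla^3\obj:H(\xi),\quad
 Q_5=\tfrac1{30}\nabla^5\obj:\xi^{\otimes5}-\tfrac16\nabla^3\Delta\obj:\xi^{\otimes3}.
\]
\end{lemma}

\begin{proof}
The density of $P(w,dw')$ is the $\mathcal N(0,2\eta I)$ density at $w'-w$,
multiplied by
\[
 \exp\big(-\tfrac12(w'-w)\cdot\nabla\obj(w)-\tfrac\eta4|\nabla\obj(w)|^2\big).
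\]
Multiplication by $\pi_\eta(w)$ cancels the squared gradient. Since
$2\eps\xi\sim\mathcal N(0,2\eta I)$, a change of variables gives \eqref{eq:mid}.

The $\eps$-derivative of the sum of the first three terms of $Q$ is
$-\eps\nabla^2\obj(m-\eps\xi):\xi^{\otimes2}$. This proves the bound on $Q$. It
also shows that each $\eps$-derivative of $Q$ is bounded by a polynomial in
$|\xi|$, uniformly in $m$ and $|\eps|\le1$. The Taylor coefficients of $Q$ in
$\eps$ vanish at orders $0$ and $1$, and at order $i\ge2$ they are
\[
 Q_i=(-1)^i\Big(\frac{1-i}{i!}\nabla^i\obj:\xi^{\otimes i}
 +\frac1{(i-2)!}\nabla^{i-2}\Delta\obj:\xi^{\otimes(i-2)}\Big).
\]
Changing the sign of $\xi$ has the same effect as changing the sign of $\eps$.
We obtain \eqref{eq:odd} by expanding $e^{-Q}$ to order six and keeping the odd
powers.
\end{proof}

Since $Dh$ is odd in $\xi$, \eqref{eq:mid} implies
\begin{equation}\label{eq:defect}
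 \int(Ph-h)\,d\pi_\eta=\int\E[Dh\;\Omega]\,d\pi
\end{equation}
whenever the integrals converge absolutely. The leading term $Q_3$ of $\Omega$
is orthogonal to all polynomials in $\xi$ of degree at most two. This is why the
effects below have order $\eta^2$, although \eqref{eq:ula} is a first-order
scheme.

\section{A priori estimates and their consequences}\label{sec:univ}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Write $\mu=\mu_{\eta,T}$, $g=\mu/\pi_\eta>0$ and
$\mathcal E=\mathcal E_\eta(\sqrt g)$. The definition of $\mu$,
Lemma~\ref{lem:moment} and \eqref{eq:growth} give
\begin{equation}\label{eq:basic}
 \mu-\mu P=\frac\eta T(\rho_0-\mu),\qquad \int e^{\obj/4}d\mu\le C,\qquad
 c\pi\le\pi_\eta\le C .
\end{equation}

\noindent\emph{Step 1. A weighted estimate.}
Let $\omega=(1+|\nabla\obj(m)|)^3e^{|\xi|^2/100}$. For either choice of
$z=m\pm\eps\xi$, we have $|\nabla\obj(m)|\le|\nabla\obj(z)|+\Lambda\eps|\xi|$ and
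\[
 \obj(z)-\obj(m)\le\eps|\xi||\nabla\obj(z)|+\tfrac\Lambda2\eps^2|\xi|^2
 \le4\Lambda\eps^2\obj(z)+\big(\tfrac18+\tfrac\Lambda2\eps^2\big)|\xi|^2 .
\]
Hence $\pi(m)\,\omega^2e^{|Q|}\le C\pi_\eta(z)e^{\obj(z)/4}e^{|\xi|^2/4}$.
Changing variables from $m$ to $z$ and using \eqref{eq:basic}, we find
\begin{equation}\label{eq:weight}
 \int\E\big[(g_++g_-)\,\omega^2e^{|Q|}\big]\,d\pi\le C .
\end{equation}
In particular $2\eta\mathcal E=\int\E[(D\sqrt g)^2e^{-Q}]\,d\pi$ is finite, and
the midpoint integrals below converge absolutely. As
$Dg=(\sqrt{g_+}+\sqrt{g_-})D\sqrt g$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:S}
 S:=\int\E[|Dg|\,\omega]\,d\pi\le C\eps\sqrt{\mathcal E}.
\end{equation}

\noindent\emph{Step 2. The density $\pi_\eta$ is almost invariant.}
Put $J=\pi^{-1}\dv^2(\pi\nabla^3\obj)$, so that $|J|\le C(1+|\nabla\obj|)^2$. By
parity, the substitution $z=m+\eps\xi$ and \eqref{eq:ibp},
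\[
 \int\E[Dg\,Q_3]\,d\pi
 =\frac23\int g(z)\,\E\big[(\pi\nabla^3\obj)(z-\eps\xi):H(\xi)\big]dz
 =\frac{\eps^2}3\int\E[Dg\;\xi\cdot J]\,d\pi .
\]
No derivative of $g$ is used here. From \eqref{eq:odd}, \eqref{eq:defect} and
\eqref{eq:S} we get
\begin{equation}\label{eq:almost}
 \Big|\int(Pg-g)\,d\pi_\eta\Big|\le C\eps^5S\le C\eta^3\sqrt{\mathcal E}.
\end{equation}

\noindent\emph{Step 3. Proof of (a).}
By Lemma~\ref{lem:moment}, $\nabla\obj(w^{(j)})$ is bounded in $L^2$. Summing
\eqref{eq:ula} gives $\E|w^{(j)}|^2\le C(1+j\eta)^2$, and so
$\int|w|^2d\mu\le C(1+T)^2$. For fixed $\eta$ the density $\mu$ is bounded, and
$\log\pi_\eta$ grows at most quadratically. Thus $\log g$ is integrable for
$\mu$. It is also integrable for $\rho_0$ and $\mu P$, which are bounded by
multiples of $\mu$.

Apply the inequality $(\sqrt s-\sqrt t)^2\le s\log(s/t)-s+t$ with $s=g(w)$ and
$t=g(w')$. By \eqref{eq:basic},
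\[
 2\eta\mathcal E\le\frac\eta T\Big(\int\log g\,d\rho_0-\int\log g\,d\mu\Big)
 +\int(Pg-g)\,d\pi_\eta .
\]
Relative entropy is non-negative, so
$\int\log g\,d\rho_0\le\int\log(\rho_0/\pi_\eta)\,d\rho_0\le C$. Gaussians
maximize entropy for a given second moment, and $\pi_\eta\le C$, so
$-\int\log g\,d\mu\le C\log(2+T)$. With \eqref{eq:almost} this gives
$\mathcal E\le C\log(2+T)/T+C\eta^2\sqrt{\mathcal E}$, which implies (a).

\medskip\noindent\emph{Step 4. Proof of (b).}
Let $f=\sqrt{1+|w|^2}$, whose derivatives of positive order are bounded. Writing
$g_-=\frac12(g_++g_-)-\frac12Dg$ and using parity, we have
\[
 \int(Pf-f)\,d\mu=\int\E[g_-Df\,e^{-Q}]\,d\pi
 =\int\E[g_+Df\,\Omega]\,d\pi-\frac12\int\E[Dg\,Df\,e^{-Q}]\,d\pi .
\]
Since $|Df|\le2\eps|\xi|$, the last integral is at most $C\eps S\le C\eta\delta$
in absolute value. In the preceding integral, $\Omega+\eps^3Q_3$ contributes
$\mathcal O(\eps^6)$ by \eqref{eq:odd} and \eqref{eq:weight}. The remaining part
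is
\[
 -\frac{\eps^3}3\int g(z)\,\E[K_z(\eps\xi):H(\xi)]\,dz,\qquad
 K_z(h)=\big(f(z)-f(z-2h)\big)(\pi\nabla^3\obj)(z-h).
\]
We have $|(\dv^3K_z)(\eps\xi)|\le C\pi(m)\omega$ at $m=z-\eps\xi$. By
\eqref{eq:ibp} and \eqref{eq:weight}, this part is $\mathcal O(\eps^6)$ too.
Therefore
\[
 \frac\eta T\int f\,d(\mu-\rho_0)=\int(Pf-f)\,d\mu\le C\eta\delta .
\]
Since $\delta T\ge1$, (b) follows.

\medskip\noindent\emph{Step 5. Proof of (c) and (d).}
Let $\vartheta$ be a smooth even probability density supported in the unit ball,
and put $\bar g(m)=\int g(m+\eps\xi)\vartheta(\xi)\,d\xi$. Then
$\nabla\bar g=-\frac1{2\eps}\int Dg\,\nabla\vartheta\,d\xi$. On the tube
$\mathcal N_r=\{\dist(\cdot,\W)\le r\}$, the density $\pi$ is bounded below by
\eqref{eq:growth}. So \eqref{eq:S} and \eqref{eq:basic} give, for every Borel set
$A$,
\begin{equation}\label{eq:tube}
 \int_{\mathcal N_r}|\nabla\bar g|\,dm\le C_r\sqrt{\mathcal E},\qquad
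 \int_{\mathcal N_r}\bar g\,dm\le C_r,\qquad
 \mu(A)\le C\int_{A+B_1(0)}\bar g\,dm .
\end{equation}

Suppose that $\W$ is unbounded. Take a maximal $1$-separated subset of $\W$ that
contains $w$, and join points at distance at most $2$. This graph is infinite
and locally finite, and it is connected because $\W$ is. It therefore contains
an infinite simple path $w=z_0,z_1,\dots$. For $r\ge3$, the balls $B_r(z_i)$
have overlap at most $C_r$, and consecutive ones share a unit ball. Let
$\bar g_i$ be the mean of $\bar g$ over $B_r(z_i)$. By \eqref{eq:tube},
$\bar g_i\to0$. The $L^1$ Poincar\'e inequality on balls then gives
\[
 \bar g_0\le\sum_{i\ge0}|\bar g_i-\bar g_{i+1}|
 \le C_r\int_{\mathcal N_r}|\nabla\bar g|\,dm\le C_r\sqrt{\mathcal E}.
\]
Together with (a) and the last bound in \eqref{eq:tube}, this proves (c).

Suppose that $\W$ is affine, and fix a direction parallel to it. The tube
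$\mathcal N_{r+1}$ is a union of lines in this direction. On almost every such
line $\bar g$ is integrable, so its supremum there is at most the integral of
$|\nabla\bar g|$ along the line. Each line meets $B_{R+1}(w)$ in length at most
$4R$. Also $\mu(\R^d\setminus\mathcal N_r)\le Ce^{-cr^2}$ by \eqref{eq:growth}
and \eqref{eq:basic}. Hence \eqref{eq:tube} gives
\begin{equation}\label{eq:slab}
 \mu(B_R(w))\le Ce^{-cr^2}+C_rR\sqrt{\mathcal E},
\end{equation}
and (d) follows from (a).

Finally, $P$ has a strictly positive density. If an invariant probability
measure exists, then $\rho_j$ converges to it in total variation by Doob's
theorem. So does $\mu_{\eta,T}$ as $T\to\infty$, and (c) and (d) pass to the
limit.
\end{proof}

\section{Drift of the algorithm in a periodic landscape}\label{sec:cell}

\subsection{Correctors and the drift formula}

We first record the expansion of one step. Fix $w$, freeze the vector
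$\mathbf q=\nabla\obj(w)$, and put
$A_iF(w)=\frac1{i!}(\Delta-\mathbf q\cdot\nabla)^iF(w)$. Thus
$A_1=\Delta-\nabla\obj\cdot\nabla$ is the generator of \eqref{eq:sde}. For smooth
$F$ whose derivatives grow at most exponentially, Taylor's formula in the step
size gives
\begin{equation}\label{eq:taylor}
 PF-F=\sum_{i=1}^3\eta^iA_iF+\int_0^\eta\frac{(\eta-t)^3}6\,
 \E\big[(\Delta-\mathbf q\cdot\nabla)^4F(w-t\mathbf q+\sqrt{2t}\,\xi)\big]\,dt .
\end{equation}

In this section $y$ is a scalar, and $\cyl=\mathbb S^1\times\R$ is the cylinder
with angular coordinate $s$. We consider the objective
\[
 V(s,y)=\tfrac12y^2+u(s,y),\qquad u\in C_c^\infty(\cyl),
\]
viewed also as a function on $\R^2$ that is periodic in $s$. Its operators are
denoted by $P^\circ$, $A_i^\circ$ and $\gen=A_1^\circ$. We write $\av\cdot$ for
the mean under the probability measure on $\cyl$ proportional to $e^{-V}$. Let
$\pol$ be the space of smooth functions on $\cyl$ that, together with each of
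their derivatives, grow at most polynomially.

\begin{lemma}\label{lem:poisson}
If $h\in\pol$ and $\av h=0$, then $\gen\psi=h$ has a solution $\psi\in\pol$.
\end{lemma}

\begin{proof}
This is standard. Choose an even $q\ge2$ with $|h|\le C(1+y^q)$. We have
$\gen(1+y^q)\le-(1+y^q)+C$, and the diffusion is elliptic. The exponential
ergodicity theorem \cite[Theorem 6.1]{MT3} therefore gives
$|e^{t\gen}h|\le Ce^{-ct}(1+y^q)$. Thus $\psi=-\int_0^\infty e^{t\gen}h\,dt$ is a
distributional solution of polynomial growth. Interior elliptic estimates on
balls of radius $(1+|y|)^{-1}$ show that $\psi\in\pol$.
\end{proof}

Since $\gen s=-\partial_sV$ has mean zero, there is $\psi_0\in\pol$ such that
$f_0=s+\psi_0$ satisfies $\gen f_0=0$. Define
\begin{equation}\label{eq:ab}
 a=\av{|\nabla f_0|^2}=\av{\partial_sf_0}>0,\qquad
 b=-\frac1{12}\av{\nabla^3V:\nabla^3f_0}.
\end{equation}
The two expressions for $a$ agree because
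$\av{\nabla f_0\cdot\nabla\psi_0}=-\av{\psi_0\gen f_0}=0$. The number $a$ is the
usual effective diffusivity. The next result identifies $b\eta^2$ as the
effective velocity of the algorithm.

\begin{proposition}\label{prop:drift}
There are $\psi_1,\psi_2\in\pol$ such that
\begin{equation}\label{eq:corr}
 \gen\psi_1+A_2^\circ f_0=0,\qquad
 \gen\psi_2+A_2^\circ\psi_1+A_3^\circ f_0=b .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:poisson}, we can solve the two equations in turn with some
constants $c_1,c_2$ as right-hand sides. Put $f=f_0+\eta\psi_1+\eta^2\psi_2$. By
\eqref{eq:taylor},
\begin{equation}\label{eq:c1c2}
 \int_\cyl(P^\circ f-f)\,d\pi_\eta
 =(c_1\eta^2+c_2\eta^3)\,\pi_\eta(\cyl)+\mathcal O(\eta^4).
\end{equation}
Here $\pi_\eta$ has uniformly Gaussian tails in $y$, and
$\pi_\eta(\cyl)\to\pi(\cyl)$.

The increments of $f$ are invariant when both endpoints are shifted by a period,
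so \eqref{eq:defect} holds on $\cyl$. We have
$Df=2\eps\,\xi\cdot\nabla f+\frac{\eps^3}3\nabla^3f:\xi^{\otimes3}+\mathcal O(\eps^5)$,
where the remainder carries a polynomial weight in $y$ and $\xi$. Gaussian moment
identities give
\begin{gather*}
 \E[\xi Q_3]=0,\qquad \E[\xi^{\otimes3}Q_3]=2\nabla^3V,\\
 \E[\xi Q_2Q_3]=-\tfrac12\nabla(\nabla^2V:\nabla^2V),\qquad
 \E[\xi Q_5]=\big(\tfrac{15}{30}-\tfrac36\big)\nabla\Delta^2V=0 .
\end{gather*}
By \eqref{eq:odd}, the left side of \eqref{eq:c1c2} therefore equals
\[
 -\eps^6\int_\cyl\Big(\tfrac23\nabla^3V:\nabla^3f_0
 +\nabla(\nabla^2V:\nabla^2V)\cdot\nabla f_0\Big)d\pi+\mathcal O(\eps^8).
\]
The second term integrates to zero because $\gen f_0=0$. Since
$\eps^6=\eta^3/8$, comparison with \eqref{eq:c1c2} gives $c_1=0$ and then
$c_2=b$.
\end{proof}

\subsection{A landscape with non-zero drift}

\begin{proposition}\label{prop:nonzero}
For every $N$ there are functions $u\in C_c^\infty(\mathbb S^1\times(2,3))$ of
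arbitrarily small $C^N$ norm for which $b<0$. Replacing $u(s,y)$ by $u(-s,y)$
changes the sign of $b$.
\end{proposition}

\begin{proof}
The reflection replaces $f_0(s,y)$ by $-f_0(-s,y)$, which gives the last claim.

\medskip\noindent\emph{Step 1. Choice of $u$.}
Take $v_1\in C_c^\infty((2,3))$, non-negative and not identically zero. Put
$v=tv_1$ and $V_0=\frac12y^2+v(y)$. For small $t>0$, integration by parts gives
\begin{equation}\label{eq:positive}
 \int v'''e^{-V_0}dy=t\int v_1\,(y^3-3y)e^{-y^2/2}dy+\mathcal O(t^2)>0 .
\end{equation}
Fix such a $t$, and choose $\beta\in C_c^\infty((2,3))$ equal to $1$ near the
support of $v$. Set
\[
 \gen_0=\Delta-V_0'\partial_y,\qquad G=\beta(y)\cos(s+y),\qquad U=\gen_0G,\qquad
 u=v+\lambda U .
\]
We will show that, as $\lambda\to0$,
\begin{equation}\label{eq:I}
 \int_\cyl\nabla^3V:\nabla^3f_0\;e^{-V}
 =4\lambda^2\int_\cyl v'''e^{-V_0}+\mathcal O(\lambda^3).
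\end{equation}
The proposition then follows from \eqref{eq:positive}, by taking first $t$ and
then $\lambda$ small.

\medskip\noindent\emph{Step 2. Expansion of $f_0$.}
Subscripts $s,y$ denote derivatives. As $\gen=\gen_0-\lambda\nabla U\cdot\nabla$
and $\gen_0G_s=U_s$, the function $\tilde\psi=f_0-s-\lambda G_s$ satisfies
$\gen\tilde\psi=\lambda^2\nabla U\cdot\nabla G_s$. Normalize it by
$\av{\tilde\psi}=0$. The measure $e^{-V}$ is a bounded perturbation of the
product of a uniform and a Gaussian measure, so it satisfies a Poincar\'e
inequality uniformly in $|\lambda|\le1$. Testing the equation with $\tilde\psi$
gives $\av{\tilde\psi^2}^{1/2}=\mathcal O(\lambda^2)$. By interior elliptic
estimates,
\[
 f_0=s+\lambda G_s+\mathcal O(\lambda^2)\quad\text{in $C^3$ on }\{2\le y\le3\}.
\]
The left side of \eqref{eq:I} is thus $\lambda^2I_1+I_2+\mathcal O(\lambda^3)$,
where
\[
 I_1=\int_\cyl\nabla^3U:\nabla^3G_s\;e^{-V_0},\qquad
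 I_2=\int_\cyl v'''\,\partial_y^3f_0\;e^{-V}.
\]

\noindent\emph{Step 3. The integral $I_1$.}
The derivative $\Gamma_i=\partial_s^{3-i}\partial_y^iG$ occurs $\binom3i$ times
in $\nabla^3G$. By the Leibniz rule,
\[
 \partial_s^{3-i}\partial_y^iU=\gen_0\Gamma_i-iV_0''\Gamma_i-
 \begin{cases}0,&i=0,1,\\ v'''G_{sy},&i=2,\\ 3v'''G_{yy}+v''''G_y,&i=3.\end{cases}
\]
The first two terms integrate to zero against $e^{-V_0}\partial_s\Gamma_i$.
Indeed, after one integration by parts in the first, both integrands are
$s$-derivatives. Hence
\[
 I_1=-\int_\cyl\big(3v'''G_{sy}G_{ssyy}+3v'''G_{yy}G_{syyy}
 +v''''G_yG_{syyy}\big)e^{-V_0}.
\]
Near the support of $v$ we have $G=\cos(s+y)$. There the three products of
derivatives of $G$ have means $-\frac12$, $-\frac12$ and $0$ in $s$. So
$I_1=3\int_\cyl v'''e^{-V_0}$.

\medskip\noindent\emph{Step 4. The integral $I_2$.}
Since $\dv(e^{-V}\nabla f_0)=0$, the flux $\int e^{-V}\partial_yf_0\,ds$ does not
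depend on $y$. It tends to zero as $y\to\infty$, so
$\int e^{-\lambda U}\partial_yf_0\,ds=0$ for all $y$. Differentiating twice in
$y$ gives, uniformly for $2\le y\le3$,
\[
 \int e^{-\lambda U}\partial_y^3f_0\,ds
 =\lambda^2\int(2G_{syy}U_y+G_{sy}U_{yy})\,ds+\mathcal O(\lambda^3).
\]
Near the support of $v$, with $\sin$ and $\cos$ evaluated at $s+y$, we have
$G_{syy}=\sin$, $G_{sy}=-\cos$ and $U=-2\cos+V_0'\sin$. Consequently
\[
 U_y=(2+V_0'')\sin+V_0'\cos,\qquad U_{yy}=(2+2V_0'')\cos+(V_0'''-V_0')\sin .
\]
The mean of $2G_{syy}U_y+G_{sy}U_{yy}$ in $s$ is $(2+V_0'')-(1+V_0'')=1$. Thus
$I_2=\lambda^2\int_\cyl v'''e^{-V_0}+\mathcal O(\lambda^3)$, which proves
\eqref{eq:I}.
\end{proof}

\section{Large-time behavior of the examples}\label{sec:large}

We return to $w=(x,y)\in\R^k\times\R^{d-k}$ and arrange the periodic landscape
radially. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to
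$1$ on $[2,\infty)$. With $u$ from Proposition~\ref{prop:nonzero}, put
\begin{equation}\label{eq:example}
 \obj(x,y)=\tfrac12|y|^2+\chi(|x|)\,u(|x|,y_1).
\end{equation}
This is $\obj_-$ when $b<0$, and $\obj_+$ for the reflected $u$, when $b>0$.

The perturbation is as small as we wish in $C^N(\R^d)$, has bounded derivatives
of all orders, and vanishes for $|y|\le2$. If $|u|,|\partial_yu|\le\frac14$, then
$|\nabla\obj|\ge\frac78|y|$ and $\frac7{16}|y|^2\le\obj\le\frac9{16}|y|^2$. So
Assumption~\ref{ass} holds with $\ell_1=1$, and $\W=\R^k\times\{0\}$.

Both $\nabla_x\obj$ and $\nabla_y\obj-y$ are bounded. For even $q\ge2$, expanding
the polynomial $|y|^q$ after one step gives
$P|y|^q=(1-q\eta)|y|^q+\mathcal O\big(\eta(1+|y|^{q-1})+\eta^2|y|^q\big)$. Hence,
for $\eta$ small depending on $q$,
\begin{equation}\label{eq:y}
 P|y|^q\le(1-\tfrac32\eta)|y|^q+C_q\eta .
\end{equation}
Only finitely many values of $q$ will be used.

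\subsection{The effective radial dynamics}

Put $\theta=\eta^2|x|$ and
\[
 \mathcal G\Phi(\theta)=a\Big(\Phi''+\frac{k-1}\theta\Phi'\Big)+b\,\Phi' .
\]
We show that one step acts on functions of $\theta$ like $I+\eta^5\mathcal G$,
up to correctors. The argument is the perturbed test function method of
homogenization theory \cite{PSV}.

\begin{lemma}\label{lem:test}
Let $\alpha\in\R$. Let $\Phi\in C^\infty([0,\infty))$ be constant near $0$, with
$|\Phi^{(i)}(\theta)|\le C_ie^{\alpha\theta}$ for all $i\ge1$. There are an even
integer $p\ge2$ and smooth functions $F=F_\eta$ on $\R^d$ such that
\[
 |F-\Phi(\theta)|\le C\eta^2M,\qquad
 |PF-F-\eta^5\mathcal G\Phi(\theta)|\le C\eta^6M,\qquad
 M=e^{\alpha\theta}(1+|y|^p).
\]
\end{lemma}

\begin{proof}
We have $\av{\psi_0\partial_sV}=\av{\partial_s\psi_0}=a-1$. So
Lemma~\ref{lem:poisson} provides $\zeta_1,\zeta_2\in\pol$ with
\[
 \gen\zeta_1=a-1-2\partial_s\psi_0+\psi_0\partial_sV,\qquad
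 \gen\zeta_2=a-1-\partial_s\psi_0 .
\]
Evaluate functions on $\cyl$ at $(s,y_1)$, with $s=|x|$. Put
$\psi=\psi_0+\eta\psi_1+\eta^2\psi_2$, $f=s+\psi$, and
\[
 F=\Phi(\theta)+\eta^2\Phi'(\theta)\psi+\eta^4\Phi''(\theta)\zeta_1
 +\eta^4\frac{k-1}\theta\Phi'(\theta)\zeta_2 .
\]
The first bound is immediate. In what follows we enlarge $p$ finitely many
times.

The function $F$ is constant on $\{s\le c\eta^{-2}\}$. Outside this set $\chi=1$
and $1/s\le C\eta^2$. For each derivative $\partial$ in $(s,y_1)$ of order
between $1$ and $8$,
\begin{equation}\label{eq:der}
 \partial F=\eta^2\Phi'(\theta)\,\partial f+\mathcal O(\eta^4M)=\mathcal O(\eta^2M).
\end{equation}
The derivatives of $|x|$ of order at least two are $\mathcal O(1/s)$, so the
Cartesian derivatives of $F$ of these orders are also $\mathcal O(\eta^2M)$.
Since $\nabla_x\obj$ is bounded and $|\nabla\obj|\le C(1+|y|)$, the remainder in
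\eqref{eq:taylor} is $\mathcal O(\eta^6M)$.

To compute $A_2F$ and $A_3F$, rotate so that $x=(s,0,\dots,0)$. Replacing $|x|$
by $x_1$ changes the derivatives of $F$ at this point by
$\mathcal O(\eta^2M/s)=\mathcal O(\eta^4M)$. By \eqref{eq:der},
\[
 A_iF=\eta^2\Phi'A_i^\circ f+\mathcal O(\eta^4M),\qquad i=2,3 .
\]
Finally, $A_1F=\gen F+\frac{k-1}s\partial_sF$, and the product rule gives
\begin{align*}
 A_1F&=\eta^2\Phi'\gen f
 +\eta^4\Phi''\big(1+2\partial_s\psi_0-\psi_0\partial_sV+\gen\zeta_1\big)\\
 &\qquad+\eta^4\frac{k-1}\theta\Phi'\big(1+\partial_s\psi_0+\gen\zeta_2\big)
 +\mathcal O(\eta^5M).
\end{align*}
Both brackets equal $a$. By \eqref{eq:corr},
$\eta^2\Phi'\sum_{i=1}^3\eta^iA_i^\circ f=\eta^5b\,\Phi'+\mathcal O(\eta^6M)$.
Inserting these expressions in \eqref{eq:taylor} proves the second bound.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $\alpha=-b/(2a)$. There are $K>0$, an even $p\ge2$, and smooth functions
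$Z=Z_\eta$ such that
\[
 c\le\frac{Z}{e^{\alpha\theta}(1+\eta^{9/2}|y|^{3p})}\le C,\qquad
 PZ\le(1-c\eta^5)Z+C\eta^5\,\mathbf 1_{\{\theta\le K\}} .
\]
In particular, $PZ\le(1-\frac c2\eta^5)Z$ outside some closed ball
$\mathcal B_\eta$.
\end{lemma}

\begin{proof}
Choose a smooth $\Phi>0$ that is constant on $[0,1]$ and equals
$e^{\alpha\theta}$ on $[2,\infty)$. Since $a\alpha^2+b\alpha=-b^2/(4a)<0$, we
have $\mathcal G\Phi\le-c\Phi+C\mathbf 1_{\{\theta\le K\}}$ for some $K$. Take $F$
and $p$ from Lemma~\ref{lem:test}, and put
\[
 Y=\Phi(\theta)|y|^{3p},\qquad Z=F+\eta^{9/2}Y .
\]
From $\eta^2|y|^p\le\eta^{1/2}(1+\eta^{9/2}|y|^{3p})$ we get
$Z=(1+\mathcal O(\eta^{1/2}))(\Phi+\eta^{9/2}Y)$. This is the two-sided bound.

Given $w$, the two components $x'$ and $y'$ of the next iterate are independent.
As $\log\Phi$ is Lipschitz, $\E\,\Phi(\eta^2|x'|)\le(1+C\eta^2)\Phi(\theta)$. With
\eqref{eq:y}, this gives $PY\le(1-\eta)Y+C\eta\Phi$. Therefore
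\[
 PZ-Z\le\eta^5\big(-c\Phi+C\mathbf 1_{\{\theta\le K\}}\big)+C\eta^6(\Phi+Y)
 +\eta^{11/2}(C\Phi-Y).
\]
For small $\eta$, the right side is at most
$-\frac c2\eta^5\Phi-\frac12\eta^{11/2}Y+C\eta^5\mathbf 1_{\{\theta\le K\}}$, which
gives the drift inequality. The last claim holds because $Z\to\infty$ as
$|w|\to\infty$ within $\{\theta\le K\}$.
\end{proof}

\subsection{Confinement and escape}

The kernel $P$ has a continuous, strictly positive density. The chain is
therefore irreducible and aperiodic, and compact sets are small in the sense of
\cite{MT}.

\begin{proof}[Proof of Theorem~\ref{thm:ex}(a)]
Here $b<0$, so $\alpha>0$ and $Z\ge c$. Lemma~\ref{lem:lyap} is a geometric drift
condition toward the small set $\mathcal B_\eta$. By \cite[Theorem 15.0.1]{MT},
the chain is geometrically ergodic, with a unique invariant probability measure
$\mu_\eta$. Integrating the drift inequalities of Lemma~\ref{lem:lyap} and
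\eqref{eq:y} against $\mu_\eta$, as justified by \cite[Theorem 14.3.7]{MT}, gives
\begin{equation}\label{eq:tight}
 \int e^{\alpha\theta}d\mu_\eta\le C,\qquad\int|y|^q\,d\mu_\eta\le C_q .
\end{equation}
So the laws of $\theta$ are tight. Let $\nu$ be a limit point as $\eta\to0$.

For $t>0$, Theorem~\ref{thm:univ}(d) and \eqref{eq:tight} give
\[
 \mu_\eta(\theta<t)\le\mu_\eta\big(B_{2t/\eta^2}(0)\big)+\mu_\eta(|y|\ge t/\eta^2)
 \le Ce^{-cr^2}+2C_rt+o(1).
\]
Letting $\eta\to0$, then $t\to0$, then $r\to\infty$, we find $\nu(\{0\})=0$.

Now let $h\in C_c^\infty((0,\infty))$, and apply Lemma~\ref{lem:test} with
$\Phi'=h$ and exponent zero. The function $F$ is $\mu_\eta$-integrable, so
$\int(PF-F)\,d\mu_\eta=0$. Hence
$\int\mathcal G\Phi(\theta)\,d\mu_\eta=\mathcal O(\eta)$. In the limit, with
$\kappa=-b/a$,
\[
 \int\Big(h'+\Big(\frac{k-1}\theta-\kappa\Big)h\Big)d\nu=0 .
\]
This says that $\theta^{1-k}e^{\kappa\theta}\nu$ has zero distributional
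derivative on $(0,\infty)$. So $\nu$ is the probability measure proportional to
$\theta^{k-1}e^{-\kappa\theta}d\theta$. By uniqueness, $\mu_\eta$ is invariant
under orthogonal transformations of $x$. The limit law of $\eta^2x$ therefore has
density proportional to $e^{-\kappa|x|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ex}(b)]
Here $b>0$, so $\alpha<0$ and $\inf Z=0$. The bounded function
$h=(1-Z/\min_{\mathcal B_\eta}Z)^+$ vanishes on $\mathcal B_\eta$, is positive on
a non-empty open set, and satisfies $Ph\ge h$ outside $\mathcal B_\eta$. By
\cite[Theorems 8.0.1 and 8.0.2]{MT}, such a function makes the chain transient,
and each small set then has finite expected occupation time. Thus
$|w^{(j)}|\to\infty$ almost surely.

By \eqref{eq:y}, the moments of $y^{(j)}$ used below are bounded in $j$. We use
the strong law for martingales: a martingale with increments bounded in $L^2$ is
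almost surely $o(n)$ at time $n$. Applied to the martingale part of
$|y^{(j)}|^p$, together with \eqref{eq:y}, it gives
\begin{equation}\label{eq:avg}
 \limsup_{n\to\infty}\frac1n\sum_{j<n}|y^{(j)}|^p\le C\quad\text{almost surely}.
\end{equation}
Along the indices with $\eta^2|x^{(j)}|\le2$ we have $|y^{(j)}|\to\infty$. By
\eqref{eq:avg}, these indices have density zero.

Apply Lemma~\ref{lem:test} with exponent zero and with $\Phi(\theta)=\theta$ for
$\theta\ge2$. The function $\mathcal G\Phi$ is bounded and equals
$b+a(k-1)/\theta$ for $\theta\ge2$. The density-zero argument applies equally to
the indices with $\eta^2|x^{(j)}|\le K'$, for any $K'$. So the time averages of
$\mathcal G\Phi$ converge to $b$. The increments of $F(w^{(j)})$ are bounded in
$L^2$. Hence, by \eqref{eq:avg}, almost surely
\[
 \frac{F(w^{(n)})}n=\frac1n\sum_{j<n}(PF-F)(w^{(j)})+o(1)
 =b\eta^5+\mathcal O(\eta^6)+o(1).
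\]
The Borel--Cantelli lemma gives $|y^{(n)}|^p=o(n)$, so
$F(w^{(n)})=\eta^2|x^{(n)}|+o(n)$. Dividing by $\eta^3$ proves the claim with
$\gamma=b$.
\end{proof}

\subsection{Sharpness}

\begin{corollary}\label{cor:sharp}
In none of the statements (a)--(d) of Theorem~\ref{thm:univ} can the term
$\eta^2$ in $\delta$ be replaced by a function that is $o(\eta^2)$.
\end{corollary}

\begin{proof}
For $\obj_-$, \eqref{eq:tight} gives a constant $K\ge1$ such that
$\{|x|<K\eta^{-2},\ |y|<K\}$ has $\mu_\eta$-measure at least $3/4$ for all small
$\eta$. Recall that $\mu_{\eta,T}\to\mu_\eta$ in total variation. Take
$R=2K\eta^{-2}$, and fix $r$ with $Ce^{-cr^2}\le1/4$. A bound of the form (d)
then forces $\liminf_{T\to\infty}\delta\ge c\eta^2$. In the same way,
\eqref{eq:slab} gives
\[
 \liminf_{T\to\infty}\mathcal E_\eta\big(\sqrt{\mu_{\eta,T}/\pi_\eta}\big)\ge c\eta^4,
\]
which settles (a). For $k=1$, the set above is covered by
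$\mathcal O(\eta^{-2})$ balls of radius $2K$ centered on $\W$. One of them has
mass at least $c\eta^2$, which settles (c). For $\obj_+$,
Theorem~\ref{thm:ex}(b) and Fatou's lemma give
$\liminf_{T\to\infty}T^{-1}\int|w|\,d\mu_{\eta,T}\ge c\eta^2$, which settles (b).
\end{proof}

\begin{remark}
The objectives $\obj_-$, $\obj_0$ and $\obj_+$ have the same minimizers, agree
near them, and have uniformly comparable Gibbs densities. By \cite{FSW}, their
diffusions all satisfy \eqref{eq:fsw} and all lose their mass on compact sets.
For every small step size, however, the algorithm is geometrically ergodic for
$\obj_-$, performs a Gaussian random walk along $\W$ for $\obj_0$, and escapes
at positive speed for $\obj_+$.
\end{remark}

\end{document}
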